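# Entropy Limits for the Convex Recovery of Binary Signals from Biased Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the recovery of binary signals from noiseless, possibly biased, Gaussian measurements. They hold for every convex regularizer chosen independently of the matrix. If the signal is uniform on an arbitrary set $S\subset\{0,1\}^N$ with $\log|S|\gg\log N\log\log N$, then $(\frac12-o(1))\log|S|$ measurements are necessary. For linear objectives we obtain the optimal constant $1/\log4$, that is, two bits per measurement. For uniformly random signals with $k$ ones and $\min(k,N-k)\to\infty$, no convex regularizer improves the leading order of the phase transition of mirrored basis pursuit. When the entropy is proportional to $N$, the bounds extend to $0/1$-Bernoulli matrices.

## 1 Introduction

A signal $x_0\in\{0,1\}^N$ is almost surely determined by a single Gaussian measurement. Convex programs need many more. For a signal without further structure, the relaxation to the box $[0,1]^N$ needs about $N/2$.

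Flinth and Keiper [7] study two ways of going below this number for signals with few ones or few zeros. One runs two programs with mirrored objectives. The other adds a bias to the measurement matrix. We ask how much can be gained when the bias, the objectives and the signal model are all arbitrary.

### 1.1 Biased Matrices and Convex Programs

We consider matrices of the form
$$A=\mu\mathbb 1+D\in\mathbb R^{m,N},\qquad m\ge1,\tag{1}$$
where $\mu\in\mathbb R$ and $\mathbb 1$ is the all-one matrix. Except in Subsection 3.3, the entries of $D$ are independent standard Gaussians.

A *regularizer* is a convex function $f:[0,1]^N\to\mathbb R\cup\{+\infty\}$. It may depend on $m$, on $\mu$ and on the distribution of the signal, but not on the realization of the matrix or the signal. We say that $f$ *recovers* $x_0$ if $f(x_0)<\infty$ and $x_0$ is the unique solution of
$$\min f(x)\quad\text{subject to}\quad Ax=Ax_0,\quad x\in[0,1]^N.\tag{$P_f$}$$
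Since $f$ may be infinite, arbitrary convex constraints are included.

The programs in [7] have linear regularizers. Box-constrained basis pursuit is $f(x)=\sum_i x_i$, its mirror image is $f(x)=\sum_i(1-x_i)$, and noiseless box-constrained least squares is $f=0$. To cover mirroring, we allow a list $f_1,\dots,f_L$, and say that the list recovers $x_0$ if one of its members does.

### 1.2 Known Bounds for Binary Signals

The threshold $N/2$ for $f=0$ comes from counting the cells of a hyperplane arrangement [5, 6]. It persists under bias [7, Theorem 3.2]. For signals with $k$ ones, box-constrained basis pursuit is governed by
$$\Delta_{\rm bin}(k)=\inf_{\tau\ge0}\big\{k\psi(\tau)+(N-k)\psi(-\tau)\big\},\qquad\psi(\tau)=\mathbb E(g+\tau)_+^2,$$
where $g$ is standard Gaussian [9, 12]. With $\kappa=\min(k,N-k)$, mirroring achieves $\Delta_{\rm bin}(\kappa)$ [7, Theorem 2.1]. For a fixed bounded entry distribution with positive mean, least squares succeeds with $O(\kappa\log N)$ measurements [7, Theorem 3.7]. For any vertex-transitive polytope with vertex set $S$, a convex program recovers a given vertex from $O(\log|S|)$ Gaussian measurements [4, Corollary 3.14].

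Lower bounds for a fixed regularizer follow once its statistical dimension is computed [2]. The closest result we know that treats many regularizers at once is due to Celentano and Montanari [3]. It concerns permutation-invariant penalties that satisfy a width condition, with $m$ proportional to $N$. Traonmilin, Gribonval and Vaiter [13] optimize over regularizers using criteria based on uniform recovery. We are not aware of an earlier lower bound for arbitrary regularizers in terms of the entropy of an arbitrary binary signal model.

### 1.3 Main Results

Our first result says that a convex program extracts a bounded amount of information from each measurement. Logarithms are natural, and $\eta\in(0,1)$ is fixed.

**Theorem 1.1** (Simplified version of Theorem 3.4). *Let $N\to\infty$, and let $x_0$ be uniform on a set $S\subset\{0,1\}^N$ with $\log|S|/(\log N\log\log N)\to\infty$. Let $A$ be a Gaussian matrix of the form (1). If*
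$$m\le(1-\eta)\,\tfrac12\log|S|,$$
*then every list of $|S|^{o(1)}$ regularizers recovers $x_0$ with probability tending to zero. For linear regularizers, the same holds whenever $m\le(1-\eta)\frac12\log_2|S|$.*

The case $S=\{0,1\}^N$ shows that the constant for linear regularizers is optimal. For general regularizers, the theorem allows at most $2/\log2\approx2.89$ bits per measurement, and two bits are attainable. We do not close this gap.

By [4], the order $\log|S|$ is optimal for every vertex-transitive $S$ in the stated range. For example, the best regularizer needs $\Theta(n\log n)$ measurements for a random $n\times n$ permutation matrix. For a random word of any binary linear code of dimension $r\gg\log N\log\log N$, it needs $\Theta(r)$.

The theorem depends on the signals being binary. The vertices of a planar convex polygon, however many, are all recovered from two measurements by constraining the solution to the polygon.

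For the signal model of [7], we determine the exact constant among all regularizers.

**Theorem 1.2** (Simplified version of Theorem 3.7). *Let $x_0$ be uniform among the binary vectors with $k$ ones, where $\kappa=\min(k,N-k)\to\infty$. Let $A$ be a Gaussian matrix of the form (1). If*
$$m\le(1-\eta)\,\Delta_{\rm bin}(\kappa),$$
*then every list of $e^{o(\kappa)}$ regularizers recovers $x_0$ with probability tending to zero.*

Mirrored basis pursuit succeeds with $(1+\eta)\Delta_{\rm bin}(\kappa)$ measurements, by the dimension estimate in [9] and by [2, Theorem 7.1]. In such upper bounds the bias costs at most one measurement, since a rotation of $\mathbb R^m$ moves it into the first row. The mirrored phase transition is therefore optimal to leading order.

In Section 2, we reduce the problem to the size of certain cones and prove the geometric inequality behind Theorem 1.1. Section 3 contains the precise theorems, their proofs, and the extension to bounded entries.

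Throughout, $C,c>0$ are absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $G$ for a standard Gaussian vector in $\mathbb R^N$. The symbol $\mathbb 1$ also denotes the all-one vector. The *weight* of a binary vector is its number of ones. For binary $x,y$, the Hamming distance equals $\|x-y\|^2$. Entropy and mutual information are denoted by $H$ and $I$.

## 2 Utilizing the Geometry of the Cube

### 2.1 From Regularizers to Cones

The statistical dimension of a closed convex cone $\mathcal C$ is $\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}G\|^2$, where $\Pi_{\mathcal C}$ is the metric projection. Since $\|\Pi_{\mathcal C}G\|^2=\|G\|^2-\operatorname{dist}(G,\mathcal C)^2$, we have
$$\|\Pi_{\mathcal C}G\|^2\ge2\langle G,u\rangle-\|u\|^2\qquad\text{for all }u\in\mathcal C.\tag{2}$$

Call a closed convex cone $\mathcal C\subset\mathbb 1^\perp$ an *obstruction* for $f$ at $x$ if for each $u\in\mathcal C$ there is $t>0$ with $x+tu\in[0,1]^N$ and $f(x+tu)\le f(x)$. We use two examples, both with $x$ binary.

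* **(O1)** Let $T$ consist of binary vectors $y$ with the same weight as $x$ and with $f(y)\le f(x)$. By convexity, $\operatorname{cone}(T-x)$ is an obstruction.
* **(O2)** Let $f=\langle v,\cdot\rangle+\text{const}$, and let $\mathcal O_x$ be the orthant $\operatorname{cone}([0,1]^N-x)$. Then $\mathcal O_x\cap\{v,\mathbb 1\}^\perp$ is an obstruction.

**Lemma 2.1.** *If $f$ recovers $x$ with probability larger than $\varepsilon\in(0,1)$, then every obstruction $\mathcal C$ for $f$ at $x$ satisfies*
$$\sqrt{\delta(\mathcal C)}\le\sqrt m+4\sqrt{\log(4/\varepsilon)}.$$

*Proof.* The matrices $A$ and $D$ agree on $\mathbb 1^\perp$, so recovery implies $\ker D\cap\mathcal C=\{0\}$. Write $\delta=\delta(\mathcal C)$. By [2, Theorem 7.1], if $\lambda=\delta-m>0$, this event has probability at most
$$4\exp\Big(-\frac{\lambda^2}{8(\delta+\lambda)}\Big).$$
If the claim failed, we would have $4\sqrt{\delta\log(4/\varepsilon)}\le\lambda\le\delta$, and this bound would be at most $\varepsilon$. ∎

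### 2.2 A Descent Direction Built from All Scales

In (O1), the regularizer enters only through the order in which it ranks the signals. Let therefore $S\subset\{0,1\}^N$ carry an arbitrary total order $\preceq$. For $x\in S$ and $s\ge0$, put
$$\mathcal C_x=\operatorname{cone}\{y-x:\ y\in S,\ y\preceq x\},\qquad F_x(s)=\max_{y\in S,\ y\preceq x}\big\{\langle G,y-x\rangle-s\|y-x\|^2\big\}.$$

The entropy of $S$ may be spread over many distance scales, and a packing argument sees only one of them. The next proposition adds up their contributions. It is related to Zadik's identity between the Gaussian width and the integrated error of the maximum likelihood estimator [14]; see also [11]. The additional ingredient is that three vertices of the cube never form an obtuse angle.

**Proposition 2.2.** *For every $x\in S$,*
$$\delta(\mathcal C_x)\ge2\,\mathbb E\int_0^\infty F_x(s)\,ds.$$

*Proof.* Fix $G$. The function $F_x$ is convex and piecewise linear, and it vanishes for large $s$. Choose a piecewise constant maximizer $y_s$ and put $d_s=\|y_s-x\|^2$. Away from finitely many points, $d_s=-F_x'(s)$, so $d_s$ is nonincreasing. Integration by parts gives
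$$W:=\int_0^\infty F_x(s)\,ds=\int_0^\infty s\,d_s\,ds.\tag{3}$$

The vector $u=\int_0^\infty(y_s-x)\,ds$ lies in $\mathcal C_x$ and satisfies
$$\langle G,u\rangle=\int_0^\infty\big(F_x(s)+s\,d_s\big)\,ds=2W.$$
The inner product $\langle y_s-x,y_t-x\rangle$ counts the coordinates in which both $y_s$ and $y_t$ differ from $x$. It is therefore at most $\min(d_s,d_t)=d_{\max(s,t)}$, and
$$\|u\|^2\le\int_0^\infty\!\!\int_0^\infty d_{\max(s,t)}\,ds\,dt=2W.$$
Now (2) yields $\|\Pi_{\mathcal C_x}G\|^2\ge2W$. Taking expectations completes the proof. ∎

## 3 Main Results

### 3.1 Precise Statement and Proof of Theorem 1.1

We first convert Proposition 2.2 into an entropy bound. The idea is to read $y_s$ as an estimate of $x$ from the observation $2sx+G$, and to compare its error with the growth of mutual information, as in [8]. However, $y_s$ is not a legitimate estimator, since the constraint $y\preceq x$ depends on the unknown signal. We show that a small amount of side information can replace this constraint.

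**Proposition 3.1.** *Let $S\subset\{0,1\}^N$ be nonempty and totally ordered, and let $h=\log|S|$. Then*
$$\bar\delta:=\frac1{|S|}\sum_{x\in S}\delta(\mathcal C_x)\ge\frac h2-C\sqrt{h\log(2N)\log(2+h)}.$$

*Proof.* Put $B=\log(2N)\log(2+h)$. We may assume $h>B$, as the claim is trivial otherwise. Let $\alpha=\sqrt{B/h}<1$ and $q=e^\alpha$. Let $X$ be uniform on $S$ and independent of $G$, and define
$$Y_s=2sX+G,\qquad h(s)=H(X\mid Y_s),\qquad\bar F(s)=\mathbb EF_X(s).$$

We use the following standard bound. If $G'$ is a standard Gaussian vector independent of $(X,V)$, and $\hat X$ is a function of $V$, then
$$I(X;tX+G'\mid V)\le\frac{t^2}2\,\mathbb E\|X-\hat X\|^2.\tag{4}$$
Indeed, the left side is at most the expected relative entropy of $\mathcal N(tX,\mathrm{Id})$ with respect to $\mathcal N(t\hat X,\mathrm{Id})$.

*Step 1: An estimator that respects the order.* Fix $s>0$. The log-likelihood $\ell(y)=-\frac12\|Y_s-2sy\|^2$ satisfies
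$$\ell(y)-\ell(X)=2s\big(\langle G,y-X\rangle-s\|y-X\|^2\big).\tag{5}$$
Set
$$M=\max_{y\in S}\ell(y),\qquad M_X=\max_{y\preceq X}\ell(y),\qquad J=\lceil M-M_X\rceil.$$
Let $\hat X$ be the first element of $S$ with $\ell(\hat X)\ge M-J$. It is a function of $(Y_s,J)$. Since $M_X-1<M-J\le M_X$, we have
$$\hat X\preceq X\qquad\text{and}\qquad\ell(\hat X)\ge M_X-1.$$
Thus $\hat X$ is admissible in the maximum defining $F_X(s/q)$, and (5) gives
$$F_X(s/q)\ge F_X(s)-\frac1{2s}+s\Big(1-\frac1q\Big)\|\hat X-X\|^2.\tag{6}$$

The posterior probability of $X$ given $Y_s$ is at most $e^{\ell(X)-M}$. Hence
$$\mathbb EJ\le1+\mathbb E\big(M-\ell(X)\big)\le1+h(s)\le1+h.$$
Among nonnegative integer variables with a given mean, the geometric one has the largest entropy. It follows that
$$H(J)\le1+\log(1+\mathbb EJ)\le1+\log(2+h).\tag{7}$$

*Step 2: The entropy of one scale.* Let $Z=2s\sqrt{q^2-1}\,X+G'$, with $G'$ independent of $(X,G)$. The pair $(Y_s,Z)$ has a sufficient statistic for $X$ of the form $2qsX$ plus standard Gaussian noise. By (4),
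$$\begin{aligned}h(s)-h(qs)=I(X;Z\mid Y_s)&\le H(J)+I(X;Z\mid Y_s,J)\\&\le H(J)+2(q^2-1)s^2\,\mathbb E\|\hat X-X\|^2.\end{aligned}$$
Inserting (6) and (7), and using $q\le e$, we obtain
$$h(s)-h(qs)\le2q(q+1)\,s\big(\bar F(s/q)-\bar F(s)\big)+C\log(2+h).\tag{8}$$

*Step 3: Summation over scales.* Let $s_j=q^{j-1}N^{-1/2}$ and $n=\lceil\alpha^{-1}\log(2N)\rceil$. By (3) and Proposition 2.2,
$$\sum_{j=1}^ns_j\big(\bar F(s_{j-1})-\bar F(s_j)\big)=\mathbb E\sum_{j=1}^ns_j\int_{s_{j-1}}^{s_j}d_s\,ds\le q\,\mathbb E\int_0^\infty s\,d_s\,ds\le\frac{q\bar\delta}2.$$

At the first scale, (4) with $\hat X=\frac12\mathbb 1$ gives $h-h(s_1)\le\frac12$. At the last scale, $s_{n+1}\ge2\sqrt N$, so thresholding $Y_{s_{n+1}}$ finds each bit of $X$ with error probability at most $e^{-2N}$. The binary entropy of a probability $t$ is at most $2\sqrt t$. Fano's inequality therefore gives $h(s_{n+1})\le2Ne^{-N}\le1$.

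Summing (8) over $s_1,\dots,s_n$ now yields
$$h\le q^2(q+1)\bar\delta+Cn\log(2+h)\le2e^{3\alpha}\bar\delta+CB/\alpha.$$
Hence $2\bar\delta\ge h-3\alpha h-CB/\alpha\ge h-C\sqrt{hB}$. ∎

The optimal constant for linear regularizers rests on a scalar inequality of Kraft type.

**Lemma 3.2.** *For all $\tau\in\mathbb R$, we have $4^{-\psi(\tau)}+4^{-\psi(-\tau)}\le1$.*

*Proof.* We may assume $\tau\ge0$. Put $t=4^{-\psi(-\tau)}\ge\frac12$. Since $\psi(\tau)+\psi(-\tau)=1+\tau^2$, the claim is equivalent to $4t(1-t)\ge4^{-\tau^2}$.

Let $\phi$ be the Gaussian density. The probability density $2y^2\phi(y)$ on $(0,\infty)$ has mean $\beta=\sqrt{8/\pi}$. By Jensen's inequality,
$$\psi(-\tau)=e^{-\tau^2/2}\int_0^\infty y^2\phi(y)e^{-\tau y}\,dy\ge\tfrac12e^{-z},\qquad z:=\beta\tau+\tfrac12\tau^2.$$
Thus $\frac12\le t\le p:=2^{-e^{-z}}$. With $a=\log4$, it suffices to show that $Q:=-\log(4p(1-p))$ is at most $a\tau^2$. Both sides vanish at $\tau=0$, so we compare derivatives.

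Using $-\log p\le(1-p)/\sqrt p$, we get
$$\frac{dQ}{dz}=(2p-1)\frac{-\log p}{1-p}\le\frac{2p-1}{\sqrt p}=2\sqrt2\,\sinh\Big(\frac{\log2}2(1-e^{-z})\Big)\le1-e^{-z}\le\frac{2z}{2+z}.$$
The second inequality holds because $y\mapsto2\sqrt2\sinh(\frac{\log2}2y)$ is convex on $[0,1]$ and fixes both endpoints.

It remains to check that $\frac{2z}{2+z}(\beta+\tau)\le2a\tau$. For $\tau>0$, this is equivalent to
$$(2a-\beta^2)-\big(\tfrac32-a\big)\beta\,\tau+\tfrac12(a-1)\tau^2\ge0.$$
The left side is at least $0.2-0.2\tau+0.19\tau^2$, which is positive. ∎

**Proposition 3.3.** *Let $v\in\mathbb R^N$, and let $S\subset\{0,1\}^N$ be nonempty. Then some $x\in S$ satisfies*
$$\sqrt{\delta\big(\mathcal O_x\cap\{v,\mathbb 1\}^\perp\big)}\ge\sqrt{\frac{\log|S|}{\log4}}-C\sqrt{\log(2N)}.$$

*Proof.* Let $E=\operatorname{span}\{v,\mathbb 1\}$. For binary $x$, put $\chi=\mathbb 1-2x$ and $\delta_x=\delta(\mathcal O_x\cap E^\perp)$. For $\theta\in\mathbb R^N$, define
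$$Z_\theta=\big\|(\chi\circ(G-\theta))_+\big\|,\qquad\Psi_x(\theta)=\mathbb EZ_\theta^2=\sum_i\psi(-\chi_i\theta_i).$$
The polar cone of $\mathcal O_x\cap E^\perp$ is $E-\mathcal O_x$. Therefore $\delta_x=\mathbb E\min_{\theta\in E}Z_\theta^2$.

We discretize $E$. Obtain $\hat\theta$ from $\theta$ by clipping each entry to $[-N,N]$ and rounding down to a multiple of $1/N$. This map is constant on each face of an arrangement of at most $3N^3$ hyperplanes in $E$. As $\dim E\le2$, its image $\Theta$ has at most $CN^6$ elements. Comparing entries gives
$$Z_{\hat\theta}\le Z_\theta+\big\|(|G|-N\mathbb 1)_+\big\|+1,$$
and the middle term has expectation at most one.

Each $Z_\theta$ is a 1-Lipschitz function of $G$. The Gaussian Poincaré inequality and Gaussian concentration imply
$$\mathbb EZ_\theta\ge\sqrt{\Psi_x(\theta)}-1,\qquad\mathbb E\max_{\theta\in\Theta}(\mathbb EZ_\theta-Z_\theta)\le\sqrt{2\log|\Theta|}.$$
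Consequently,
$$\min_{\theta\in\Theta}\sqrt{\Psi_x(\theta)}\le\sqrt{\delta_x}+C\sqrt{\log(2N)}.$$

For fixed $\theta$, Lemma 3.2 gives
$$\sum_{x\in\{0,1\}^N}4^{-\Psi_x(\theta)}=\prod_i\big(4^{-\psi(\theta_i)}+4^{-\psi(-\theta_i)}\big)\le1.$$
So at most $4^t$ signals satisfy $\Psi_x(\theta)\le t$. We conclude that
$$\log|S|\le\log|\Theta|+\Big(\max_{x\in S}\sqrt{\delta_x}+C\sqrt{\log(2N)}\Big)^2\log4,$$
which implies the claim. ∎

We can now prove the first main result, for an arbitrary signal distribution.

**Theorem 3.4.** *There is an absolute constant $C_*$ with the following property. Let $A$ be a Gaussian matrix of the form (1), and let $x_0$ be drawn independently from a distribution $p$ on $\{0,1\}^N$. Let $f_1,\dots,f_L$ be regularizers, $h\ge1$, $\varepsilon\in(0,\frac12]$, and*
$$R=\log(2N)\log(2+h)+\log(L/\varepsilon).$$
*Put $\gamma=1/\log4$ if all the regularizers are linear, and $\gamma=1/2$ otherwise. If $m\le\gamma h-C_*\sqrt{hR}$, then*
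$$\mathbb P(\text{the list recovers }x_0)\le\varepsilon+\mathbb P\big(p(x_0)>e^{-h}\big).$$

*Proof.* Since $m\ge1$, the hypothesis implies $h\ge4R$ when $C_*$ is large. Call $x$ *good for $f_r$* if $f_r$ recovers $x$ with probability larger than $\varepsilon/(2L)$. A signal that is good for no $f_r$ is recovered by the list with probability at most $\varepsilon/2$.

Suppose that the conclusion fails. Then the signals with $p(x)\le e^{-h}$ that are good for some $f_r$ have total mass larger than $\varepsilon/2$. There are thus more than $\varepsilon e^h/2$ of them. For some $r$, at least
$$\frac{\varepsilon e^h}{2L(N+1)}\ge e^{h-2R}$$
signals of one common weight are good for $f_r$. Choose a set $S$ of $\lceil e^{h-2R}\rceil$ such signals, so that $h-2R\le\log|S|\le h$.

If $\gamma=1/2$, order $S$ by increasing values of $f_r$, breaking ties arbitrarily, and apply Proposition 3.1 with (O1). If $\gamma=1/\log4$, apply Proposition 3.3 with (O2). In both cases, we find $x\in S$ and an obstruction $\mathcal C$ for $f_r$ at $x$ with
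$$\delta(\mathcal C)\ge\gamma h-C\sqrt{hR}.\tag{9}$$

Since $x$ is good, Lemma 2.1 gives
$$\delta(\mathcal C)\le\Big(\sqrt m+4\sqrt{\log(8L/\varepsilon)}\Big)^2\le m+C\sqrt{hR},$$
where we used $m\le h$ and $\log(8L/\varepsilon)\le4R\le h$. For large $C_*$, this contradicts (9). ∎

Theorem 1.1 follows by taking $p$ uniform on $S$ and $h=\log|S|$. Its assumptions give $R=o(h)$ for each fixed $\varepsilon$.

**Remark 3.5.** Two features of Theorem 3.4 cannot be removed.

(a) *The error term must depend on $N$.* Take $m=1$ and $\mu$ a large multiple of $\sqrt{\log N}$. With high probability, all entries $a_i$ of $A$ lie in $[\mu/2,3\mu/2]$, so the ratios $4^i/a_i$ increase strictly. The program with $f(x)=\sum_i4^ix_i$ then fills the coordinates in order. It recovers all $N+1$ signals $(1,\dots,1,0,\dots,0)$ from one measurement.

(b) *The regularizer must be independent of $A$.* Let $f$ be the convex envelope of the values $\|Ay\|^2$ at the vertices $y$ of the cube. Almost surely $A$ is injective on the vertices, and then $f(x)>\|Ax\|^2$ at every non-binary $x$. This $f$ recovers every binary signal from one measurement.

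### 3.2 Precise Statement and Proof of Theorem 1.2

Let $\Sigma_k$ be the set of binary vectors of weight $k$. Densities of its subsets are taken with respect to the uniform distribution. We show that any subset that is not too small generates cones of dimension nearly $\Delta_{\rm bin}(k)$. Concentration is used here as in the blowing-up argument of [1].

**Proposition 3.6.** *Let $0<a\le\frac12$ and $a^{-6}\le k\le N/2$. Let $T_0,T_1\subset\Sigma_k$ both have density at least $e^{-a^6k}$. Then some $x\in T_1$ satisfies*
$$\delta\big(\operatorname{cone}(T_0-x)\big)\ge(1-C\sqrt a)\,\Delta_{\rm bin}(k).$$

*Proof.* Write $\Delta=\Delta_{\rm bin}(k)$.

*Step 1: The ideal direction.* The function $k\psi(\tau)+(N-k)\psi(-\tau)$ is convex and coercive, with nonpositive derivative at zero. Its minimizer $\tau\ge0$ therefore satisfies
$$k\,\mathbb E(g+\tau)_+=(N-k)\,\mathbb E(g-\tau)_+.\tag{10}$$
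Let $X$ be uniform on $T_1$ and independent of $G$. Put
$$\chi=\mathbb 1-2X,\qquad\xi=\chi\circ G,\qquad w_i=(\xi_i-\chi_i\tau)_+.$$
Conditionally on $X$, (10) gives
$$\mathbb E\langle\chi,w\rangle=0,\qquad\mathbb E\langle\xi,w\rangle=\mathbb E\|w\|^2=\Delta.\tag{11}$$

With $B=1+\tau$, we also have
$$\Delta\ge\frac{kB^2}4,\qquad\log\frac Nk\le CB^2,\qquad\mathbb E\sum_iw_i\le2kB,\qquad\mathbb E\sum_iw_i^3\le CkB^3.\tag{12}$$
The first bound follows from $\psi(\tau)\ge(1+\tau^2)/2$. For the second, (10) yields $kB\ge\frac N2\mathbb P(g\ge\tau+1)\ge\frac N2\phi(\tau+2)$. The third is immediate from (10). The fourth follows from (10) and $\mathbb E(g-\tau)_+^3\le2\,\mathbb E(g-\tau)_+$. To see this last inequality, note that the ratio of the two expectations is the second moment of the density proportional to $y\phi(y)e^{-\tau y}$ on $(0,\infty)$. This moment decreases in $\tau$ and equals $2$ at $\tau=0$.

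*Step 2: A random move into $T_0$.* Let $M=B/a$ and $\tilde w_i=\min(w_i,M)$. Given $X$ and $G$, construct three binary vectors.

* Obtain $Y$ by flipping each bit $X_i$ independently with probability $\tilde w_i/M$.
* Obtain $Y'\in\Sigma_k$ from $Y$ by adding or deleting the required number of ones, uniformly at random.
* Let $Y''$ be a point of $T_0$ nearest to $Y'$.

Given only $X$, the flips are still independent. We use (11), (12) and $0\le w_i-\tilde w_i\le w_i^3/M^2$. They show that the mean weight of $Y$ differs from $k$ by at most $Ca^3k$, and that its variance is at most $2ak$. Since $\sqrt k\le a^3k$,
$$\mathbb E\|Y-Y'\|^2\le Ca^3k.$$

The transition kernel from $X$ to $Y'$ is defined on all of $\Sigma_k$ and commutes with coordinate permutations. It thus preserves the uniform distribution. Hence the law of $Y'$ has density at most $e^{a^6k}$.

Let $\varphi$ be the Hamming distance to $T_0$, and let $U$ be uniform on $\Sigma_k$. Revealing the $k$ elements of the support of $U$ in random order gives a martingale for $\varphi(U)$ with differences bounded by $2$. The Azuma–Hoeffding bound yields
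$$\log\mathbb Ee^{t(\varphi(U)-\mathbb E\varphi(U))}\le2kt^2,\qquad t\in\mathbb R.$$
By Jensen's inequality, under any law of density at most $e^{a^6k}$, the mean of $\varphi$ differs from $\mathbb E\varphi(U)$ by at most
$$\inf_{t>0}\frac{a^6k+2kt^2}t=\sqrt8\,a^3k.$$
Apply this to the law of $Y'$ and to the uniform law on $T_0$, where $\varphi=0$. We obtain $\mathbb E\varphi(Y')\le2\sqrt8\,a^3k$. The triangle inequality for the Hamming distance gives
$$\mathbb E\|Y''-Y\|^2\le Ca^3k.\tag{13}$$

*Step 3: The resulting direction.* The vector $u=M\,\mathbb E[Y''-X\mid X,G]$ lies in $\operatorname{cone}(T_0-X)$. It decomposes as
$$u=\chi\circ\tilde w+\zeta,\qquad\zeta=M\,\mathbb E[Y''-Y\mid X,G].$$
By (12) and (13), $\mathbb E\|\zeta\|^2\le CakB^2\le Ca\Delta$. Together with (11), this shows
$$\mathbb E\|u\|^2\le(1+C\sqrt a)\Delta.\tag{14}$$

Next, let $t=\sqrt{2\log(N/(a^3k))}$. By (12), $t\le CB/a$. The entries of $Y''-Y$ lie in $\{0,\pm1\}$, and $\mathbb E(|g|-t)_+\le e^{-t^2/2}$. Therefore
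$$|\mathbb E\langle G,\zeta\rangle|\le M\Big(t\,\mathbb E\|Y''-Y\|^2+Ne^{-t^2/2}\Big)\le CakB^2\le Ca\Delta.$$
Whenever $w_i>M$, we have $\xi_i\le2w_i$ and $w_i-\tilde w_i\le w_i^2/M$. It follows that
$$\mathbb E\langle\xi,w-\tilde w\rangle\le\frac2M\,\mathbb E\sum_iw_i^3\le Ca\Delta.$$
With (11), these two estimates give $\mathbb E\langle G,u\rangle\ge(1-Ca)\Delta$. By (2) and (14), the average of $\delta(\operatorname{cone}(T_0-x))$ over $x\in T_1$ is at least $(1-C\sqrt a)\Delta$. ∎

**Theorem 3.7.** *There is an absolute constant $c_*>0$ with the following property. Let $A$ be a Gaussian matrix of the form (1), and let $x_0$ be independent of $A$ and uniform on $\Sigma_k$. Let $\kappa=\min(k,N-k)$, $\eta\in(0,1)$ and $\varepsilon\in(0,\frac12]$. If*
$$m\le(1-\eta)\Delta_{\rm bin}(\kappa)\qquad\text{and}\qquad\log(L/\varepsilon)\le c_*\eta^{12}\kappa,$$
*then every list of $L$ regularizers recovers $x_0$ with probability at most $\varepsilon$.*

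*Proof.* The substitution $x\mapsto\mathbb 1-x$ preserves the class of regularizers, so we may assume $k=\kappa$. Write $\Delta=\Delta_{\rm bin}(k)$. Choose $a=c\eta^2$ so small that $8a^3<\eta/4$ and that the loss $C\sqrt a$ in Proposition 3.6 is at most $\eta/2$. For small $c_*$, the hypothesis gives
$$1\le\log(8L/\varepsilon)\le a^6k.$$

Suppose that the conclusion fails, and define good signals as in the proof of Theorem 3.4. For some $r$, the set $T\subset\Sigma_k$ of signals good for $f_r$ has density larger than $\varepsilon/(2L)\ge4e^{-a^6k}$. Since $|\Sigma_k|\ge2^k$, we have $|T|\ge4$.

Sort $T$ by increasing values of $f_r$. Split it into an initial part $T_0$ and a final part $T_1$, each containing at least a third of $T$. By Proposition 3.6 and (O1), there are $x\in T_1$ and an obstruction $\mathcal C$ for $f_r$ at $x$ with
$$\delta(\mathcal C)\ge(1-\eta/2)\Delta.\tag{15}$$

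On the other hand, Lemma 2.1 and $\Delta\ge k/4$ give
$$\sqrt{\delta(\mathcal C)}\le\sqrt m+4a^3\sqrt k\le\big(\sqrt{1-\eta}+8a^3\big)\sqrt\Delta.$$
This contradicts (15), because $\sqrt{1-\eta/2}-\sqrt{1-\eta}\ge\eta/4$. ∎

Theorem 1.2 follows, since the second hypothesis eventually holds for each fixed $\varepsilon$.

### 3.3 Matrices with Bounded Entries

In the proofs of both theorems, the distribution of the matrix entered only through Lemma 2.1. When the entropy is proportional to $N$, a universality theorem can take its place. This covers the $0/1$-Bernoulli matrices of [7].

**Corollary 3.8.** *Fix $L\ge1$, $\rho,\eta\in(0,1)$ and $\varepsilon\in(0,\frac12]$. Let the entries of $D$ in (1) be independent copies of a fixed bounded symmetric random variable with positive variance. For all sufficiently large $N$, every $\mu$, and every list of $L$ regularizers, the following hold.*

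*(i) The conclusion of Theorem 3.4 holds if $h\ge\rho N$ and $m\le(1-\eta)\gamma h$.*

*(ii) The conclusion of Theorem 3.7 holds if $\kappa\ge\rho N$ and $m\le(1-\eta)\Delta_{\rm bin}(\kappa)$.*

*Proof.* We use the following case of a theorem of Oymak and Tropp [10, Theorem I(b)]. Fix $\rho',\eta'\in(0,1)$, and let $D$ be as above. Then $\mathbb P(\ker D\cap\mathcal C=\{0\})\to0$ as $N\to\infty$, uniformly over pointed closed convex cones $\mathcal C\subset\mathbb R^N$ with $\delta(\mathcal C)\ge\rho'N$ and over $m\le(1-\eta')\delta(\mathcal C)$.

Suppose that (i) or (ii) fails for a large $N$. The arguments leading to (9) and (15) give a signal $x$, recovered by some $f_r$ with probability larger than $\varepsilon/(2L)$, and an obstruction $\mathcal C$ for $f_r$ at $x$. In the two cases,
$$\delta(\mathcal C)\ge(1-\eta/2)\gamma h\qquad\text{or}\qquad\delta(\mathcal C)\ge(1-\eta/2)\Delta_{\rm bin}(\kappa).$$
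Either way, $\delta(\mathcal C)\ge\rho N/8$ and $m\le(1-\eta/2)\delta(\mathcal C)$. The cone is pointed, since it lies in $\mathcal O_x$. Recovery of $x$ requires $\ker D\cap\mathcal C=\{0\}$, and for large $N$ this event has probability less than $\varepsilon/(2L)$. This is a contradiction. ∎
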